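# Neurons with Exponentially Many Pieces: Exact Linear Formulations from Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantized activation function with $\kappa$ output bits has $2^\kappa$ pieces, and the standard exact formulations of a neuron grow with this number. We show that the size needed is governed by computational complexity instead. Consider a neuron with $n$ inputs in a box and any piecewise linear activation, possibly discontinuous. If linear functions can be optimized efficiently over arcs of the activation's graph, then the convex hull of the neuron has an exact extended formulation of size quasi-polynomial in $n$ and the bit length. No convexity or symmetry is assumed, and the condition is necessary up to a quasi-polynomial loss. For uniform quantizers and floating-point rounding, the size is polynomial. As a special case, every integer polygon whose vertices are listed by a Boolean circuit of size $s$ has extension complexity $s^{O(\log s)}$.

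## 1. Introduction

Verifying a trained neural network means proving that no small change to a given input alters the prediction. Verifiers based on linear programming (LP) or mixed-integer programming (MIP) write one formulation per neuron and join them. The strongest LP bound obtainable this way uses the convex hull of each neuron's graph over the box containing its inputs. This hull has been described for the ReLU (Anderson et al. 2020, Tjandraatmadja et al. 2020), the sign function (Han and Gómez 2021), and convex and S-shaped activations (Carrasco and Muñoz 2024).

Quantized networks add a difficulty, since a $\kappa$-bit quantizer has $k=2^\kappa$ pieces. The disjunctive formulation of Balas (1998) has size $O(nk)$. Anh-Nguyen and Huchette (2022) use the Cayley embedding, which has $k$ binary variables, and separate over it in time $O(n\log n+k)$ for staircase activations. Their experiments reach $\kappa=5$. Logarithmic encodings (Vielma and Nemhauser 2011) save binary variables but keep order $k$ continuous ones. All of these are exponential in the bit width, although the activation itself is a short program. We ask whether this growth is necessary.

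There are reasons to expect that it is. Efficient algorithms do not in general yield small linear programs (Rothvoß 2017). Even for $n=1$, where the hull is a polygon, some $k$-gons with $O(\log k)$-bit coordinates need $\Omega(\sqrt{k/\log k})$ inequalities (Fiorini et al. 2012). The upper bounds for broad classes of polygons are powers of $k$ (Shitov 2014, Kwan et al. 2022). The logarithmic formulations for regular polygons (Ben-Tal and Nemirovski 2001) and equally spaced points on a parabola (Bogomolov et al. 2015) rely on reflections. Efficient optimization is known to give a small LP that is correct for special objectives (Avis et al. 2019), or a difference of two small LPs (Kolman et al. 2026). Neither is a formulation of the hull that could be joined to those of other neurons.

This paper makes three contributions.

1. *A characterization of the activations with small formulations.* If a univariate optimization problem for the activation has small circuits, every neuron using it has an exact formulation of quasi-polynomial size. Conversely, small formulations give small circuits.
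2. *Polynomial size for standard quantizers.* For uniform quantizers, including the DoReFa activations (Zhou et al. 2016) tested by Anh-Nguyen and Huchette, the size is polynomial in $n$ and the bit length.
3. *Polygons and smooth activations.* Polygons computable in time $\operatorname{polylog}k$ have extension complexity $(\log k)^{O(\log\log k)}$. The hull of a sigmoid, tanh or GELU neuron has an $\epsilon$-accurate formulation of size quasi-polynomial in $n$, the bit length and $\log(1/\epsilon)$.

We use the nonnegative factorizations of Yannakakis (1991), organized like the protocols of Faenza et al. (2015). Hrubeš (2012), building on Karchmer and Wigderson (1990), related Boolean formulas to factorizations of the Hamming distance minus one. Hrubeš (2020) treated circuits, with a subtracted constant that may be exponentially small. Our Lemma 2 keeps this constant at $1/4$ for circuits, using polynomial fingerprints (Schwartz 1980). The carry argument in Lemma 4 is related to Beimel and Weinreb (2006) and Bazzi et al. (2017), and bridges come from Kirkpatrick and Seidel (1986).

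Section 2 states the main theorem and reduces it to a question about slack functions. Section 3 develops the tools, Section 4 proves the theorem, and Section 5 applies it.

## 2. Problem Formulation

Let $L\ge2$ and $\mathbb T=\{0,\dots,2^L-1\}$. The activation $f:[0,2^L-1]\to\mathbb R$ is piecewise linear, with integer breakpoints and rational coefficients. At each breakpoint it equals one of its one-sided limits. We write $f^+$ and $f^-$ for the larger and smaller limit.

A *neuron* is a function $g(x)=f(w\cdot x+b)$ on a box $D=\prod_{j=1}^n[l_j,u_j]$. We assume that each datum has at most $L$ bits, that $b$, $w_jl_j$ and $w_ju_j$ are integers, and that $w\cdot x+b$ stays in the domain of $f$. Rational data take this form after a change of unit and origin. We study
$$P(g)=\operatorname{conv}\{(x,y):x\in D,\ (w\cdot x+b,y)\in\operatorname{cl}(\operatorname{gr}f)\}.$$
If $f$ does not jump at the two extreme values of $w\cdot x+b$, this is exactly the projection of the Cayley formulation onto $(x,y)$. An *extended formulation* is a rational linear system whose solution set projects onto $P(g)$. Its *size* is its binary encoding length, which also bounds the number of inequalities.

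Let $\varphi:\mathbb T\to\mathbb Q$ be $f^+$ or $-f^-$. An *interval* is a set of consecutive points of $\mathbb T$. It is *dyadic* if its cardinality, or *length*, is a power of two dividing its first element.

For a dyadic interval $U$, the *bridge* $\beta_U$ is the affine function that agrees with the concave envelope of $\varphi|_U$ between the two middle points of $U$. For $U=\{\tau\}$ it is the constant $\varphi(\tau)$. Thus $\beta_U\ge\varphi$ on $U$, and no affine majorant of $\varphi|_U$ is smaller at the midpoint of $U$. Consider three queries.

* **(Q1)** Given an interval $J$ and an affine function $h$, return the first maximizer of $\varphi-h$ on $J$ and the value of $\varphi$ there.
* **(Q2)** Given $J$ and $h$, return the first and last points of $J$ where $\varphi>h$, if any.
* **(Q3)** Given a dyadic $U$, return $\beta_U$.

**Definition 1.** Fix a constant $a$ and let $s\ge L$. The function $f$ is **$s$-tractable** if, for both choices of $\varphi$ and every $B\ge s$, query (Q1) on $B$-bit numbers has a Boolean circuit of size $B^a$. It is **strongly $s$-tractable** if all three queries have Boolean formulas of total size $B^a$. Fractions need not be in lowest terms.

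For circuits, the other two queries follow from (Q1). Query (Q2) is a bisection. For (Q3), subtract the maximum of $\varphi(\tau)-p\tau$ on the right half of $U$ from its maximum on the left half. This difference increases strictly with $p$ and vanishes at the slope of $\beta_U$. That slope has polynomial bit length, so bisection and rounding find it.

**Theorem 1.** *Let $g$ be a neuron with $n$ inputs and activation $f$.*

1. *If $f$ is $s$-tractable, then $P(g)$ has an extended formulation of size $(ns)^{O(\log(ns))}$.*
2. *If $f$ is strongly $s$-tractable, then $P(g)$ has one of size $(ns)^{O(1)}$.*

*The implied constants depend only on $a$.*

Adding this system to any valid MIP formulation of the neuron makes its LP relaxation project exactly onto $P(g)$. The hypothesis is also necessary.

**Proposition 1.** *Let $g_0$ be the neuron with $D=[0,1]^L$, $w=(1,2,\dots,2^{L-1})$ and $b=0$. If $P(g_0)$ has an extended formulation of size $s\ge L$, then $f$ is $s$-tractable, with an absolute constant $a$.*

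*Proof.* Fixing the heaviest coordinates at $0$ or $1$ gives a face of $D$ on which $w\cdot x$ spans any chosen dyadic interval. Maximizing $\varphi-h$ on that interval is therefore a linear program over the given system. Every interval is a union of $O(L)$ dyadic ones, and bisection locates the first maximizer. ∎

Hence a family of activations has quasi-polynomial formulations for all its neurons if and only if it is $s$-tractable with $s$ quasi-polynomial in $L$.

From now on, *polynomial* means at most $(ns)^{O(1)}$. We first normalize the neuron. Coordinates with $w_j=0$ or $l_j=u_j$ split off as a product. After an affine change, the others satisfy $0\le x_j\le r_j$ with $r_j$ integer, and the pre-activation is a constant plus $\sum_jx_j$. By adding at most two coordinates, we may take this constant to be $0$ and $\sum_jr_j=2^L-1$. The original hull is a face of the new one.

The part of the box with $\tau\le\sum_jx_j\le\tau+1$ has integer vertices. So $P(g)$ is the hull of the points $(x,f^\pm(\sum_jx_j))$ with $x$ integer. It is the intersection of its downward and upward closures in $y$. By symmetry we treat only the downward closure $P^+$, with $\varphi=f^+$.

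Write each $r_j$ as a sum of at most $2L$ powers of two whose subsums give all of $0,\dots,r_j$. To do so, take $1,2,4,\dots$ as long as they fit, and then the binary digits of the remainder. This produces $N$ *items* of weights $2^{e_i}$, where $N\ge2$ is polynomial. Each $z\in\{0,1\}^N$ gives an integer point $x(z)$ of the box, and all integer points arise. Put $t=t(z)=\sum_i2^{e_i}z_i$.

Apart from the box constraints, the facets of $P^+$ have the form $y\le c\cdot x+\gamma$, with coefficients of polynomial bit length. Give each item the coefficient $c_i$ of its coordinate. The *slack* of the facet is
$$S(z)=\sum_ic_i2^{e_i}z_i+\gamma-\varphi(t).$$

**Lemma 1** (after Yannakakis 1991). *Let $\omega_1,\dots,\omega_m$ be nonnegative functions of $z$ with rational values of polynomial bit length. If every slack is a nonnegative combination of them, then $P^+$ has an extended formulation of size $(mns)^{O(1)}$.*

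*Proof.* Let $\mathcal A$ be the affine hull of the points $(x(z),\varphi(t),\omega(z))$. At most $m+n+4$ of them span it, so it has a description of the stated size. Require that $x$ lie in the box, $(x,y',\lambda)\in\mathcal A$, $\lambda\ge0$ and $y\le y'$. The projection contains $P^+$. The identity expressing a slack through the $\omega_i$ holds throughout $\mathcal A$, so the system implies every facet. ∎

Fix a facet. For a slope $p$, define
$$\rho_{p,i}=2^{e_i}\big((c_i-p)_+z_i+(p-c_i)_+(1-z_i)\big),\qquad \ell_p(\tau)=p\tau+\gamma-\sum_i2^{e_i}(p-c_i)_+ .$$
Let $\rho_p=\sum_i\rho_{p,i}$, and let $\rho_p^R=\sum_i\min\{\rho_{p,i},R\}$ be its truncation. Then
$$S=\rho_p+\ell_p(t)-\varphi(t).\tag{1}$$
Let $\psi(\tau)$ be the minimum of $\sum_ic_i2^{e_i}z_i+\gamma$ over $z\in[0,1]^N$ with $t(z)=\tau$. This is a continuous knapsack problem, so $\psi=\max_i\ell_{c_i}$ is convex with integer breakpoints. Validity of the facet gives $\psi\ge\varphi$ on $\mathbb T$. At a minimizer $z$, we have $\rho_p(z)=\psi(\tau)-\ell_p(\tau)$ for every $p$.

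## 3. Polyhedral Results

### 3.1. Certificates

A *feature* is a rational-valued function of $z$ taken from a list that does not depend on the facet. The list consists of the functions used as features below, and we count them in Section 4.3. A feature is *discrete* if it has polynomially many values. A *cell of order $d$* is a subset of $\{0,1\}^N$ defined by fixing at most $d$ discrete features.

Let $\mathcal C_d$ be the cone generated by
$$\mathbf 1_C,\qquad \mathbf 1_C\cdot(\omega-\min_C\omega),\qquad \mathbf 1_C\cdot(\max_C\omega-\omega),\tag{2}$$
where $C$ is a nonempty cell of order $d$ and $\omega$ is a feature. We write $F\succeq G$ if $F-G\in\mathcal C_d$, and $F\succeq G$ *on $C$* if $\mathbf 1_C\cdot(F-G)\in\mathcal C_d$. Throughout, $d$ and the orders of all cells are bounded by an absolute constant. Our goal is $S\succeq0$. Three facts follow directly from (2).

* Any number of relations may be combined with nonnegative coefficients, without increasing $d$. In particular, a relation can be proved separately on the cells of a partition.
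* A relation may be restricted to a cell, which adds the order of that cell to $d$. We nest only a bounded number of restrictions.
* An inequality that is true on a cell is a relation there, provided it involves boundedly many discrete features and is affine in at most one further feature.

We write $[\,\cdot\,]$ for the indicator of a statement. Each $z_i$ is a feature, so $0\preceq\rho_p^R\preceq NR$.

### 3.2. Computations on Labels

Suppose that each $z$ has a binary *label* $\hat\xi=\hat\xi(z)$, and that the facet supplies a label $\xi$ of the same length. Let $E$ be their Hamming distance. A computation can give different results on the two labels only if $E\ge1$. The next lemma certifies this fact with a constant loss, however deep the computation is.

**Lemma 2.** *Let the Boolean function $\Gamma$ have a fan-in two circuit with $T$ wires, counting inputs, where $T\geq 2$ is polynomial. There are $T^{O(\log T)}$ discrete features such that, for every $\xi$,*
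$$[\Gamma(\hat\xi)\ne\Gamma(\xi)]\preceq4E.$$
*If the circuit is a formula of size $T$, then $O(T)$ features suffice.*

*Proof.* **Formulas.** Push the negations to the leaves. By including features for both $\Gamma$ and its negation, we may assume $\Gamma(\xi)=0$. For a node $v$, let $\mathcal E_v$ be the following event: all nodes on the path from the root to $v$ are true at $\hat\xi$, and the path leaves each OR gate through its first true child. The features are the indicators of these events and the bits of $\hat\xi$.

The event of an OR gate is the disjoint union of those of its children. The event of an AND gate equals that of each child. Descend from the root through all children of each OR gate, and through one child of each AND gate that is false at $\xi$. This partitions $\{\Gamma(\hat\xi)=1\}$ into events of leaves that are false at $\xi$. On each such event a fixed bit of $\hat\xi$ differs from that of $\xi$, so $E\succeq1$ there.

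**Circuits.** Order the wires topologically, inputs first. Let $y_i$ and $y_i^*$ be their values at $\hat\xi$ and $\xi$, and put $d_i=[y_i\ne y_i^*]$. Let $\mu=\lceil\log_2T\rceil$, choose a prime $q$ between $8\mu T$ and $16\mu T$, and put $\zeta=\mu/q$. Attach distinct multilinear monomials $X^{(i)}$ in $X_1,\dots,X_\mu$ to the wires. Over $\mathbb F_q$, define
$$\Pi_j=\sum_{i\le j}(y_i-y_i^*)X^{(i)},$$
and let $W_j$ be the fraction of points of $\mathbb F_q^\mu$ at which $\Pi_j\ne0$.

The features are the coefficients of $\sum_{i\le j}y_iX^{(i)}$ after values are substituted for an initial segment of the variables. There are $T^{O(\log T)}$ of them. Each corresponding coefficient of $\Pi_j$ is a feature minus a constant.

Fix $i\le j$. After substituting for $X_1,\dots,X_l$, let $a_l$ be the coefficient in $\Pi_j$ of the monomial that remains of $X^{(i)}$. Then $a_0=y_i-y_i^*$, and $a_\mu$ is the value of $\Pi_j$. Moreover $a_l=a'+a''X_l$, where $a'$ and $a''$ are coefficients from stage $l-1$ and one of them is $a_{l-1}$. So the average of $[a_l=0]$ over $X_l$ is at most $[a_{l-1}=0]+1/q$. This inequality involves only two discrete features.

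Averaging and summing over $l$ gives $1-W_j\preceq1-d_i+\zeta$. Restricting to $d_i=1$, we obtain
$$d_i(1-W_j)\preceq\zeta d_i,\qquad\text{and hence}\qquad d_i\preceq2W_j.\tag{3}$$

Next, $\Pi_j=\Pi_{j-1}$ when $d_j=0$. Arguing at each point of $\mathbb F_q^\mu$ separately gives
$$W_j\preceq W_{j-1}+d_j(1-W_{j-1}).$$
Summing over the inputs shows that $W_j\preceq E$ at the last input. For a gate $j$ fed by $i$ and $i'$, we have $d_j\le d_i+d_{i'}$, so (3) yields
$$W_j\preceq W_{j-1}+\zeta(d_i+d_{i'})\preceq(1+4\zeta)W_{j-1}.$$
Chaining these relations only takes nonnegative combinations. Since $(1+4\zeta)^T<2$, we get $W_T\preceq2E$. Now apply (3) to the output wire. ∎

A *rule* is a map on labels computed by boundedly many queries, arithmetic operations, roundings and comparisons. It may depend on boundedly many parameters, each from a fixed set of polynomial size. Integer arithmetic, including division, has polynomial formulas (Beame et al. 1986). Thus rules have polynomial circuits in part 1 of Theorem 1 and polynomial formulas in part 2, and Lemma 2 applies to each output bit.

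We call the value $X$ of a rule at $\xi$ a *shared* object, and write $\hat X$ for its value at $\hat\xi(z)$. Suppose that $J$ is a shared interval with $|\hat J|=|J|$ and $t\in\hat J$. Then
$$t_J=\min J+(t-\min\hat J)$$
is the point of $J$ corresponding to $t$. It is a feature plus a constant.

**Lemma 3.** *Let $J$ be as above on a cell, and let $G$ be a shared affine function. Suppose that $|G|\le B$ on $J$ and $|\hat G|\le B$ on $\hat J$, where $B$ is a power of two of polynomial bit length. Then $\pm(\hat G(t)-G(t_J))\preceq O(B)E$ on the cell.*

*Proof.* Let $G_0$ and $G_1$ be the values of $G$ at the ends of $J$. Put $r=(t-\min\hat J)/(|J|-1)$, or $r=0$ if $|J|=1$. The difference equals $(1-r)(\hat G_0-G_0)+r(\hat G_1-G_1)$, and the two terms are treated alike.

Scale the numerator and denominator of $G_1$ by a power of two, so that $G_1=X/Y$ with $1\le Y<2$ and $|X|<2B$. Then
$$r(\hat G_1-G_1)=\frac r{\hat Y}\big((\hat X-X)-G_1(\hat Y-Y)\big).$$
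Expand $X+2B$ and $Y$ in binary. The bracket becomes a combination of differences $\hat\Gamma-\Gamma$ of shared bits, with total absolute coefficient $O(B)$. The feature $\omega=r/\hat Y$ lies in $[0,1]$, so $\pm\omega(\hat\Gamma-\Gamma)\preceq[\hat\Gamma\ne\Gamma]\preceq4E$. ∎

### 3.3. Changing the Slope

By (1), $\rho_p=\rho_{p'}+(\ell_{p'}-\ell_p)(t)$. We need a version of this identity that survives truncation.

**Lemma 4.** *Let $\eta>0$, $R=50NL\eta$ and $\Delta=p'-p>0$. Suppose that $\psi-\ell_p\le\eta$ and $\psi-\ell_{p'}\le\eta$ at a common real point of the domain. Let $\theta\in\mathbb T$ be shared, with $\alpha:=(\ell_{p'}-\ell_p)(\theta)\ge-\eta$. On a cell where $\hat\theta\in\mathbb T$ and $t\ge\hat\theta$, let $G$ satisfy $G\preceq\eta$ and $G\preceq\alpha+\Delta(t-\hat\theta)$. Then, on that cell,*
$$\rho_p^R+2LR\,E\succeq\rho_{p'}^\eta+G.$$
*The same holds if $\Delta<0$ and $t\le\hat\theta$.*

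*Proof.* The last sentence follows from the rest by the reflection $z\mapsto\mathbf 1-z$.

The affine function $\rho_p+\rho_{p'}$ is at most $2\eta$ somewhere on $[0,1]^N$, and therefore at a vertex $v$. Put $d_i=z_i-v_i$ and $\kappa_i=\rho_{p,i}(v)-\rho_{p',i}(v)$. Then $\sum_i|\kappa_i|\le2\eta$ and
$$\rho_{p,i}=\rho_{p',i}+\kappa_i+\Delta2^{e_i}d_i.\tag{4}$$
For each $e<L$, add a *dummy item* of weight $2^e$, whose $d_i$ is bit $e$ of $\theta$ minus bit $e$ of $\hat\theta$. Lemma 2 gives $|d_i|\preceq4E$ for these items. Summing over all items,
$$Y:=\sum_i2^{e_i}d_i=(t-\hat\theta)+(\theta-t(v)),\qquad \sum_i\kappa_i+\Delta Y=\alpha+\Delta(t-\hat\theta).\tag{5}$$
Also $\Delta(\theta-t(v))=\alpha-\sum_i\kappa_i\ge-3\eta$, so $\Delta Y\ge-3\eta$.

Let $e^*\ge0$ be the least integer with $\Delta2^{e^*}\ge R/2$. An item is *large* if $e_i\ge e^*$, and *small* otherwise. Let $A^+$ and $A^-$ count the large items with $d_i=1$ and $d_i=-1$, respectively. For $e\ge e^*$, define
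$$\sigma_e=\sum_{e_i\ge e}2^{e_i-e}d_i,\qquad \nu_e=\sum_{e_i=e}d_i=\sigma_e-2\sigma_{e+1}.$$
Each $\nu_e$ is a discrete feature plus a constant. With sums over the original items,
$$\sigma_e=\Big(\sum_{e_i\ge e}2^{e_i-e}z_i-\lfloor\hat\theta/2^e\rfloor\Big)+\Big(\lfloor\theta/2^e\rfloor-\sum_{e_i\ge e}2^{e_i-e}v_i\Big).$$
The first bracket is at least $-N$ on the cell. The second is a constant exceeding $(\theta-t(v))/2^e-1>-2$. Hence the sign of $\sigma_e$ is determined by a discrete feature, namely the first bracket clipped to $[-N,2]$. The following true inequalities are therefore relations:
$$[\sigma_e>0]\le[\sigma_{e+1}>0]+[\nu_e\ge1],\qquad[\sigma_{e+1}<0]\le[\sigma_e<0]+[\nu_e\ge1],$$
$$-\nu_e\le(N+1)\big([\sigma_e<0]+[\sigma_{e+1}>0]\big).$$
We also have $\sum_{e\ge e^*}[\nu_e\ge1]\preceq A^+$, and $\sigma_e=0$ for $e\ge L$. Telescoping gives
$$[\sigma_e>0]\preceq A^+,\qquad[\sigma_e<0]\preceq[\sigma_{e^*}<0]+A^+.\tag{6}$$

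**Case 1: $\sigma_{e^*}=0$.** By (6), $A^-=A^+-\sum_e\nu_e\preceq4NL\,A^+$. By (4), each original item satisfies
$$\min\{\rho_{p,i},R\}\ge\min\{\rho_{p',i},\eta\}+\kappa_i+\begin{cases}\Delta2^{e_i}d_i&\text{if small,}\\ \tfrac R2[d_i=1]-3\eta[d_i=-1]&\text{if large.}\end{cases}$$
In this case the small items contribute all of $Y$. Summing, and paying for the dummy items with $E$, gives
$$\rho_p^R+2LR\,E\succeq\rho_{p'}^\eta+\sum_i\kappa_i+\Delta Y+\tfrac R2A^+-3\eta A^-.$$
Since $R/2\ge12NL\eta$, the claim follows from (5).

**Case 2: $\sigma_{e^*}>0$.** Then $A^+\succeq1$ by (6). A large original item with $d_i=1$ has $\rho_{p,i}\ge R/4$, so $\rho_p^R+2LR\,E\succeq R/4$.

**Case 3: $\sigma_{e^*}<0$.** The small items contribute $Y_0=Y-2^{e^*}\sigma_{e^*}$, which is a feature plus a constant, and $\Delta Y_0\ge R/2-3\eta$. Summing the inequality of Case 1 over the small items gives $\rho_p^R+2LR\,E\succeq R/2-5\eta\ge R/4$.

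In the last two cases we finish with $R/4\ge(N+1)\eta\succeq\rho_{p'}^\eta+G$. ∎

### 3.4. Bridges

An interval $J$ is partitioned by its maximal dyadic subintervals. Each is the first or last dyadic interval of its length in $J$. So there are $O(L)$ of them, and each is obtained by rounding. If $h$ is affine and $h\ge\varphi$ on $J$, the *anchors* of $(J,h)$ are the first maximizers of $\varphi-h$ on these subintervals.

**Lemma 5.** *If a dyadic interval $U$ meets $J$ and contains no anchor, then $U\subseteq J$, and some dyadic $V\supsetneq U$ satisfies $\beta_V\le h$ on $U$.*

*Proof.* The interval $U$ meets a maximal dyadic subinterval $J_0$ without containing it, so $U\subsetneq J_0$. Let $\tau$ be the anchor of $J_0$, and let $V\subseteq J_0$ be the smallest dyadic interval containing $U$ and $\tau$. These lie in different halves of $V$.

Lower $h$ by a constant to the function $h^*$ with $h^*(\tau)=\varphi(\tau)$. Then $h^*\ge\varphi$ on $V$. The affine function $\beta_V-h^*$ is nonnegative at $\tau$ and nonpositive at the midpoint of $V$. It is therefore nonpositive on $U$. ∎

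## 4. Certification Procedure

We prove $S\succeq0$ by passing through the scales $\epsilon_j=\epsilon_0M^{-j}$. Here $\epsilon_0$ and $M$ are powers of two, chosen in Section 4.3.

At each scale, points of small slack fall into polynomially many charts, each carrying a bounded local expression for $S$. A cell cannot test a whole label, so it identifies a chart only by a fingerprint. Lemma 2 lets us charge every resulting error to $E$.

### 4.1. Charts

For $\tau\in\mathbb T$, let $U_\epsilon(\tau)$ be the largest dyadic interval $U\ni\tau$ with $\beta_U(\tau)\le\varphi(\tau)+\epsilon$. It exists because $\{\tau\}$ qualifies, and it does not depend on the facet.

Partition $\mathbb T$ into at most $N$ intervals on which $\psi$ is affine, and take their anchors with $h=\psi$. Let $\mathcal L$ be the family of dyadic intervals containing one of these anchors. It has polynomial size, and Lemma 5 shows that
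$$\text{for every dyadic }U\notin\mathcal L,\text{ some dyadic }V\supsetneq U\text{ has }\beta_V\le\psi\text{ on }U.\tag{7}$$

For $U\in\mathcal L$, put
$$Z_\epsilon(U)=\{\tau\in\mathbb T:|\psi(\tau)-\beta_U(\tau)|\le2\epsilon\}.$$
By convexity, this set has at most two maximal intervals, which we call its *components*. For a component $[\tau_1,\tau_2]$, take the least power of two exceeding $\tau_2-\tau_1$, and form the one or two dyadic intervals of that length that meet the component. Assign to them a slope $p\in\{c_1,\dots,c_N\}$ with $\ell_p=\psi$ at $(\tau_1+\tau_2)/2$.

Among the at most four intervals formed for $U$, keep one copy of each inclusion-maximal one. Each kept interval $K$ defines a *chart* $(U,K,p)$ at scale $\epsilon$. Let $K^*$ consist of the points of $\mathbb T$ at distance less than $|K|$ from $K$.

**Lemma 6.** *Charts have the following properties.*

1. *$|\ell_p-\beta_U|\le40\epsilon$ on $K^*$.*
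2. *Some multiple $t_0\in K^*$ of $\max\{1,|K|/(1024M)\}$ satisfies $(\psi-\ell_p)(t_0)\le\epsilon/(4M)$.*
3. *Each component $Z$ of $Z_\epsilon(U)$ meets one or two kept intervals. They cover $Z$ and have length at least $|Z|$.*

*Proof.* Let $K$ come from $[\tau_1,\tau_2]\subseteq K^*$, and put $r=\tau_2-\tau_1$. If $r=0$, then $K^*=\{\tau_1\}$ and the first two claims are clear. Otherwise $|K|\le2r$. Convexity bounds the slope of $\ell_p-\beta_U$ by $8\epsilon/r$ in absolute value. Every point of $K^*$ is within $4.5r$ of $(\tau_1+\tau_2)/2$, which proves the first claim.

The convex function $\psi-\ell_p$ is at most $42\epsilon$ on $[\tau_1,\tau_2]$ and vanishes at an integer there. Hence it is at most $\epsilon/(4M)$ on a real subinterval that contains this integer and has length at least $r/(336M)\ge|K|/(672M)$. This proves the second claim.

Finally, a kept interval meeting $Z$ meets one of the intervals formed for $Z$, and contains it by maximality. ∎

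Encode dyadic intervals by $O(L)$-bit integers. The label of a chart is $\xi=(U,K)$. The corresponding label of $z$ is $\hat\xi=(\hat U,\hat K)$, where $\hat U=U_\epsilon(t)$ and $\hat K$ is the dyadic interval of length $|K|$ containing $t$. As before, $E$ is their Hamming distance.

Choose a prime $\pi$ modulo which the codes of the members of $\mathcal L$ are distinct. Only polynomially many primes divide a difference of two such codes, so $\pi$ can be taken polynomial. Two charts with the same $U$ have disjoint intervals $K$, so some binary digit is constant on each interval and differs between them. Fix one such digit for each pair.

The *cell of the chart* consists of those $z$ for which $\hat U\equiv U\pmod\pi$ and $t$ agrees with $K$ in the at most three digits fixed for $K$. At a given scale these cells are disjoint, and their complement is also a disjoint union of cells.

With $\eta=100\epsilon$ and $R=50NL\eta$, the *local slack* of the chart is
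$$F=\rho_p^R+\big(\beta_{\hat U}(t)-\varphi(t)\big)+(\ell_p-\beta_U)(t_K).\tag{8}$$
When $\hat\xi=\xi$, this is (1) with $\rho_p$ truncated. The middle term is a feature with values in $[0,\epsilon]$. So, for a suitable polynomial $Q$ in $N$ and $L$,
$$-40\epsilon\preceq F\preceq Q\epsilon,\qquad0\preceq E\preceq Q.\tag{9}$$

### 4.2. Passing to the Next Scale

**Proposition 2.** *The polynomial $Q$ can be chosen so that the following holds for every polynomially bounded $M\ge Q$. Let $\epsilon'=\epsilon/M$. The cell of a chart at scale $\epsilon$ can be partitioned into cells of two kinds.*

1. *On a **settled** cell, $F+Q\epsilon E\succeq\epsilon'/4$.*
2. *A **continued** cell lies in the cell of a chart at scale $\epsilon'$. With $F'$ and $E'$ taken from that chart, $F+Q\epsilon E\succeq F'$ and $QE\succeq E'$ on it.*

*Proof.* Put $\delta=\epsilon'/4$ and $\chi=\psi-\ell_p\ge0$. We split the cell a bounded number of times.

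Suppose that a statement about shared objects is decided by a rule. On the subcell where its truth values at $\xi$ and $\hat\xi$ differ, Lemma 2 gives $4E\succeq1$, so this subcell is settled by (9). We may therefore *transfer* boundedly many such statements between hatted and unhatted objects. We do so for existence, membership, lengths and comparisons.

**Step 1: Measuring the height.** By Lemma 6, there are integers $i,i'=O(M)$ such that
$$h_0(\tau)=\beta_U(\tau)+\frac\delta4\Big(i+i'\,\frac{\tau-\min K}{|K|}\Big)$$
is within $\delta$ of $\ell_p$ on $K^*$. This function is shared, and $\hat h_0(t)=\beta_{\hat U}(t)+(h_0-\beta_U)(t_K)$.

Split according to $m=\lceil(\varphi(t)-\hat h_0(t))/\delta\rceil$. This is a discrete feature, since $|m|\delta\le42\epsilon$. The shared function $h=h_0+m\delta$ satisfies
$$\hat h(t)-\delta<\varphi(t)\le\hat h(t),\qquad|h-\ell_p-m\delta|\le\delta\ \text{ on }K^*.\tag{10}$$
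Moreover,
$$F=\rho_p^R+(\hat h_0(t)-\varphi(t))+(\ell_p-h_0)(t_K)\succeq\rho_p^R-(m+1)\delta.\tag{11}$$
If $m\le-2$, the cell is settled. Otherwise put $H=(m+2)\delta\in[\delta,43\epsilon]$ and $I=\{\tau\in\mathbb T:\chi(\tau)\le H\}$. The interval $I$ need not be shared. By (10),
$$\psi\le h+3\delta\quad\text{on }I\cap K^*.\tag{12}$$
The point $t_0$ of Lemma 6 lies in $I$. It is shared, since it has $O(M)$ possible positions relative to $K$. Split according to whether $t\ge\hat t_0$. The two cases are mirror images, so assume $t\ge\hat t_0$.

*Claim. If $\theta\in\mathbb T\setminus I$ is shared and $\theta\ge t_0$, then any subcell on which $t\ge\hat\theta$ is settled.*

Indeed, $\chi(t_0)\le H<\chi(\theta)$. Let $\bar\tau$ be the last real point of $[t_0,\theta]$ where $\chi=H$, and let $\ell_{p'}$ be the piece of $\psi$ just to its right. Then $p'>p$, both lines are within $\eta$ of $\psi$ at $\bar\tau$, and $(\ell_{p'}-\ell_p)(\theta)\ge H$. Lemma 4 with $G=H$, together with (11), gives $F+2LR\,E\succeq\delta$. This proves the claim.

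**Step 2: Finding $U'$.** Let $\theta_1$ be the first $\tau\ge t_0$ in $K^*$ with $\varphi(\tau)>h(\tau)+3\delta$, or $+\infty$ if there is none. If finite, it lies outside $I$ by (12). So the claim settles the subcell $t\ge\hat\theta_1$.

On the rest we have $t\in\hat J_1$, where $J_1=\{\tau\in K^*:t_0\le\tau<\theta_1\}$. The interval $U_{\epsilon'}(t)$ must contain an anchor of $(\hat J_1,\hat h+3\delta)$. Otherwise Lemma 5 and (10) would give a larger dyadic interval $V$ with
$$\beta_V(t)\le\hat h(t)+3\delta<\varphi(t)+\epsilon',$$
contrary to maximality. Split according to the index of the first such anchor and the length of $U_{\epsilon'}(t)$. On each part, $U_{\epsilon'}(t)=\hat U'$ for a shared dyadic interval $U'$.

Suppose that $U'\notin\mathcal L$, and take $V\supsetneq U'$ from (7). It is shared, being determined by $U'$ and a length. Maximality gives $\beta_{\hat V}(t)>\varphi(t)+\epsilon'>\hat h(t)+3\delta$. Let $\theta_2$ be the first $\tau\ge t_0$ in $K^*\cap U'$ with $\beta_V(\tau)>h(\tau)+3\delta$. Then $\hat\theta_2$ exists and is at most $t$, so $\theta_2$ exists by transfer. By (7) and (12), $\theta_2\notin I$, and the cell is settled. We may thus assume $U'\in\mathcal L$.

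**Step 3: Finding $K'$.** Consider the shared interval
$$J_2=\{\tau\in K^*:\tau\ge t_0,\ |\beta_{U'}(\tau)-h(\tau)|\le\epsilon'\},$$
and let $t_1$ be its first point with $\varphi>h-\delta$. By (10), $t\in\hat J_2$, and $\hat t_1$ exists and is at most $t$. If $t_1\notin I$, the claim settles the cell. So assume $t_1\in I$.

From $\psi\ge\varphi$ and (10) we get $\chi(t_1)>(m-2)\delta$. It follows that $\chi(\tau)\ge(m-3)\delta$ for all $\tau\ge t_1$. For $m\le3$ this holds because $\chi\ge0$. For $m>3$ it holds by convexity, because $\chi(t_1)>\chi(t_0)$.

Together with (10) and (12), this gives $|\psi-h|\le4\delta$ on the interval $\{\tau\in J_2\cap I:\tau\ge t_1\}$. That interval therefore lies in the component $Z$ of $Z_{\epsilon'}(U')$ containing $t_1$.

By Lemma 6, $Z$ is covered by one or two kept intervals $K'$, each with $t_1\in K'^*$. Each is shared, since it equals or is adjacent to the dyadic interval of its own length containing $t_1$. Let $\theta_3$ be the first integer to the right of their union.

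On the subcell $t\ge\hat\theta_3$ we have $\hat t_1<\hat\theta_3\le t$, so $\theta_3\in J_2$ by transfer. Since $\theta_3\notin Z$, it follows that $\theta_3\notin I$. This subcell is settled.

On the rest, $t$ lies in one of the intervals $\hat K'$, and we split accordingly. We now have a chart $(U',K',p')$ at scale $\epsilon'$, and a single rule sends $\xi$ to $\xi'$ and $\hat\xi$ to $\hat\xi'$. Lemma 2, applied to each bit, gives $E'\preceq O(L)E$. The conditions defining the new chart's cell are statements about its label that hold for $\xi'$. By transfer, our cell lies in that cell.

**Step 4: Comparing the local slacks.** Let
$$J_3=\{\tau\in K\cap K':|\beta_U(\tau)-\beta_{U'}(\tau)|\le\epsilon\}.$$
Both $\beta_{\hat U}(t)$ and $\beta_{\hat U'}(t)$ lie in $[\varphi(t),\varphi(t)+\epsilon]$, so $t\in\hat J_3$. Split according to the length of the maximal dyadic subinterval of $\hat J_3$ containing $t$, and whether it is the first or last of that length. This gives a shared interval $J\subseteq J_3$ with $t\in\hat J$ and $|\hat J|=|J|$.

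Write $G_1\approx G_2$ if $\pm(G_1-G_2)\preceq O(\epsilon)E$. Lemma 3 gives
$$\beta_{\hat U}(t)-\beta_{\hat U'}(t)\approx(\beta_U-\beta_{U'})(t_J).$$
Applied to $\tau\mapsto\tau-\min K$, it also gives $\pm(t_K-t_J)\preceq O(|K|)E$. If $|K|\ge2$, the slope of $\ell_p-\beta_U$ is $O(\epsilon/|K|)$. If $|K|=1$, then $t_K=t_J$. In either case,
$$(\ell_p-\beta_U)(t_K)\approx(\ell_p-\beta_U)(t_J).$$
The same argument applies to the new chart. Substituting in (8),
$$F-F'\approx\rho_p^R-\rho_{p'}^{R/M}-(\ell_{p'}-\ell_p)(t_J).\tag{13}$$

If $p'=p$, the right side is $\succeq0$. Otherwise apply Lemma 4 with $G=(\ell_{p'}-\ell_p)(t_J)$, taking $\theta=\min J$ if $p'>p$ and $\theta=\max J$ if $p'<p$. Its hypotheses hold for two reasons. First, $|\ell_{p'}-\ell_p|\le81\epsilon$ on $J$. Second, at $t_1$ we have $\psi-\ell_p\le43\epsilon$ and $\psi-\ell_{p'}\le42\epsilon'$.

Since $R/M\le\eta$ for $M\ge50NL$, relation (13) yields $F+O(NL^2)\epsilon E\succeq F'$. The cell is continued. None of the coefficients of $E$ or $\epsilon E$ above depends on $M$, so $Q$ can be fixed first. ∎

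### 4.3. Proof of Theorem 1

Let $M$ be the least power of two with $M\ge12Q^3$. The values $\varphi(\tau)$, $\beta_U(\tau)$, $\ell_{c_i}(\tau)$ and $\rho_{c_i,j}$ have polynomial bit length, uniformly over the facets. We can therefore fix $\epsilon_0$ of polynomial bit length and a polynomial $j^*$ so that the following two statements hold for every facet.

* At scale $\epsilon_0$, we have $U_{\epsilon_0}(\tau)=\mathbb T$ for all $\tau$, $Z_{\epsilon_0}(\mathbb T)=\mathbb T$, and no truncation. The chart with $U=K=\mathbb T$ then has the whole cube as its cell, with $E=0$ and $F=S$.
* The number $40\epsilon_{j^*}$ is below every nonzero value of $|\ell_{c_i}(\tau)-\beta_U(\tau)|$ with $\tau\in\mathbb T$. At this scale the last term of (8) vanishes by Lemma 6, so $F\succeq0$.

For $j<j^*$, apply Proposition 2 to all charts at scale $\epsilon_j$, and define
$$\Phi_j=\begin{cases}F'+2Q^2\epsilon_{j+1}E&\text{on each continued cell,}\\ \epsilon_{j+1}/4&\text{everywhere else.}\end{cases}$$
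The two statements give $S\succeq\Phi_0$ and $\Phi_{j^*-1}\succeq0$. By (9), $\Phi_j\preceq3Q^3\epsilon_{j+1}$. We show that $\Phi_j\succeq\Phi_{j+1}$.

Outside the continued cells of scale $\epsilon_j$,
$$\Phi_j=M\epsilon_{j+2}/4\ge3Q^3\epsilon_{j+2}\succeq\Phi_{j+1}.$$
On a continued cell, $\Phi_j\succeq F'+2Q\epsilon_{j+1}E'$. Intersect this cell with the partition at scale $\epsilon_{j+1}$. On a settled part, $\Phi_j\succeq\epsilon_{j+2}/4=\Phi_{j+1}$. On a continued part with next local slack $F''$,
$$\Phi_j\succeq F''+Q\epsilon_{j+1}E'\succeq F''+2Q^2\epsilon_{j+2}E'=\Phi_{j+1}.$$
Each comparison intersects only two partitions, so the orders of cells do not accumulate with $j$. Adding the comparisons gives $S\in\mathcal C_d$ for an absolute constant $d$.

It remains to count the features. The label maps, rules and features in the proof depend on the facet only through boundedly many parameters. These are scales, dyadic lengths, bit positions, the prime $\pi$ and residues modulo it, the integers $i,i',m$, the relative position of $t_0$, and indices of anchors and neighboring intervals. Each ranges over a fixed set of polynomial size. We include all choices, clipping each discrete feature to the range in which it is used.

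There are thus polynomially many rules, and polynomially many features other than those of Lemma 2. That lemma contributes $(ns)^{O(\log(ns))}$ features for circuits and polynomially many for formulas. All values have polynomial bit length. Since $d$ is constant, the number of generators (2) obeys the same two bounds. Lemma 1 completes the proof. ∎

## 5. Formulations for Specific Activation Functions

We begin with the activations of standard quantized networks. As before, $s\ge L$.

**Corollary 1.** *Suppose that the domain of $f$ splits into at most $s$ blocks. On each block, let $f$ be affine or a uniform staircase $\alpha\lfloor(\tau-\tau_0)/q\rfloor+\alpha'$, with $\tau_0,q$ integers and all numbers of at most $s$ bits. Then $P(g)$ has an extended formulation of size $(ns)^{O(1)}$.*

*Proof.* The function $\varphi$ has one of the same two forms on each of $O(s)$ intervals. Over any subinterval of one of these, the hull of its graph has at most six vertices. They lie at the two ends and on either side of the first and last jumps. So (Q1) and (Q3) reduce to parallel comparisons among $O(s)$ points or the lines through pairs of them.

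For (Q2), observe that $\varphi-h$ is affine on each step, so it is positive somewhere on a step exactly when it is positive at an end. Apart from two partial steps, each end gives a linear inequality in the index of the step. One more linear inequality locates the point within the step. All these operations have polynomial formulas, so part 2 of Theorem 1 applies. ∎

This covers clipped uniform quantizers of any bit width. It also covers rounding to a floating-point format, with one block per sign and exponent. The next class models polynomial activations evaluated in fixed-point arithmetic, where rounding destroys convexity.

**Corollary 2.** *Let $q$ be piecewise quadratic, with at most $s$ pieces and $s$-bit rational data. If $f(\tau)=\lfloor q(\lfloor\tau\rfloor)\rfloor$ for $\tau<2^L-1$, then $P(g)$ has an extended formulation of size $(ns)^{O(\log(ns))}$.*

*Proof.* A rational quadratic function can be minimized over the integer points of a rational polygon in polynomial time (Del Pia and Weismantel 2014). Work on an interval $J$ inside one piece. Some $\tau\in J$ has $\lfloor q(\tau)\rfloor\ge h(\tau)$ exactly when $y-q(\tau)\le0$ at an integer point with $\tau\in J$ and $y\ge h(\tau)$. Likewise, some $\tau\in J$ has $\lfloor q(\tau)\rfloor\le h(\tau)$ exactly when $q(\tau)-y<1$ at an integer point with $\tau\in J$ and $y\le h(\tau)$.

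Bisection therefore maximizes $\pm\lfloor q\rfloor-h$ on any interval. The one-sided limits of $f$ at $\tau$ are $\lfloor q(\tau-1)\rfloor$ and $\lfloor q(\tau)\rfloor$, so this answers (Q1). ∎

The same argument applies to the linear interpolant of $\lfloor\sqrt{r^2-\tau^2}\rfloor$. The integer hull of the disc of integer radius $r$ about the origin has $\Theta(r^{2/3})$ vertices (Balog and Bárány 1991), and it follows that its extension complexity is $(\log r)^{O(\log\log r)}$.

The last two results use a simple observation. Suppose that $f$ is continuous, that its values on $\mathbb T$ have polynomial circuits, and that $\mathbb T$ splits into polynomially many intervals on which $f$ is convex or concave. Then bisection on consecutive differences answers (Q1).

**Corollary 3.** *Suppose that a circuit of size $s$ maps $i$ to the integer coordinates of the $i$-th vertex of a convex polygon, in cyclic order. Then the polygon has an extended formulation of size $s^{O(\log s)}$.*

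*Proof.* Translate the polygon into the nonnegative quadrant. Its upper and lower boundaries are graphs of a concave and a convex function, each evaluated by bisection on $i$. Extend both by constants and apply Theorem 1 with $n=1$. The polygon is the convex hull of the two resulting polytopes, and the formulation of Balas (1998) combines them. ∎

In particular, the integer $k$-gons of Fiorini et al. (2012) that need $k^{1/2-o(1)}$ inequalities cannot have their vertices computed in time $\operatorname{polylog}k$.

**Corollary 4.** *Let $\sigma:[-2^s,2^s]\to\mathbb R$ be $2^s$-Lipschitz, and convex or concave on each of at most $s$ subintervals covering its domain. Suppose that, for $B\ge s$, circuits of size $B^a$ evaluate $\sigma$ at $B$-bit rationals to within $2^{-B}$. Let $w$, $b$ and $D$ have $s$-bit rational data, with $|w\cdot x+b|\le2^s$ on $D$. Then there is a polytope with an extended formulation of size $(ns)^{O(\log(ns))}$ whose upper and lower boundaries are within $2^{-s}$ of the concave and convex envelopes of $\sigma(w\cdot x+b)$ on $D$.*

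*Proof.* Choose a uniform grid of mesh at most $2^{-2s-2}$, in whose unit $b$, $w_jl_j$ and $w_ju_j$ are integers. It needs at most $2^L$ points, with $L$ polynomial. Put $\zeta=2^{-2L-s-2}$.

At the $i$-th grid point, approximate $\sigma$ to within $\zeta/2$. Then add $\zeta i^2$ on convex parts and subtract it on concave parts. The second differences now have the correct sign on each part. The linear interpolant is therefore tractable by the observation above, and it is within $2^{-s}$ of $\sigma$. Passing to envelopes preserves this distance, and Theorem 1 applies. ∎

This includes the sigmoid, tanh, softplus, SiLU and GELU activations.

## 6. Conclusion

For a single neuron over a box, small exact formulations and efficient optimization are equivalent up to a quasi-polynomial loss, however many pieces the activation has. For standard quantizers, the LP bound of the Cayley embedding is attained by a formulation of size polynomial in the bit length.

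The results have three limits. They bound the size of a formulation and give no efficient method for writing it down; the exponents are also too large for direct use. They yield MIP formulations with the tightest projected relaxation, but these need not be ideal. Finally, we do not know whether part 1 of Theorem 1 holds with polynomial size. Lemma 2 is the only source of superpolynomial growth, so a polynomial version of that lemma would settle the question.
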